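# Algorithm Configuration beyond Pfaffian Settings: A Khovanskii Theorem for the Gamma Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven algorithm design selects the hyperparameters of an algorithm from past problem instances. Its general sample complexity bounds require the algorithm's decisions to be algebraic or Pfaffian in the hyperparameters. This excludes the Gamma function, through which prior strengths and shape parameters enter statistical algorithms. The Gamma function satisfies no algebraic differential equation, so Khovanskii's method of counting solutions does not apply to it.

We prove a Khovanskii-type theorem for Pfaffian functions combined with Gamma and polygamma functions of one distinguished variable. The bound is explicit, polynomial in the degrees, valid on unbounded domains, and uniform in all real coefficients and shifts. The proof eliminates the Gamma function through its difference equation, using a Rolle lemma for finite differences in a complex strip.

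As a consequence, consider any algorithm with $d$ parameters that performs $t$ arithmetic operations, comparisons, Pfaffian operations and evaluations of $\Gamma(n\nu+b)$. Here $\nu$ is the distinguished parameter, and the integer $|n|\le N$ and the real number $b$ may depend on the instance. Its pseudo-dimension is $O(d^4t^4+\log N)$. We apply the framework to Bayesian hierarchical clustering, graph-based semi-supervised learning and Bayesian network structure search.

## 1 Introduction

*Data-driven algorithm design* (Gupta and Roughgarden, 2016) treats the choice of an algorithm from a parameterized family as a learning problem. Suppose that a service repeatedly clusters collections of documents by a Bayesian linkage rule. The result depends on the strength $\nu$ of a Dirichlet prior, and the service would like to learn $\nu$ from collections whose correct clusterings are known. Each merge compares sums of products of terms $\Gamma(n\nu+b)$, where $b$ is a weighted word count. How many collections are needed?

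The Goldberg–Jerrum (GJ) framework answers such questions when the comparisons are between rational functions. Balcan, Nguyen and Sharma (2024) extended it to Pfaffian functions, which include exponentials and logarithms. Both frameworks rest on a bound for the number of solutions of a system of equations, due to Bézout in the first case and Khovanskii in the second.

Khovanskii's proof removes each transcendental function by using its differential equation. By Hölder's theorem, $\Gamma$ has no algebraic differential equation: every differentiation produces a new function, algebraically independent of the earlier ones. Analyticity is no substitute. For a suitable function $f$ analytic on a compact interval, the number of zeros of $P(x,f(x))$ can outgrow any prescribed function of $\deg P$ (Gwoździewicz, Kurdyka and Parusiński, 1999). We show that the identity $\Gamma(z+1)=z\Gamma(z)$ can replace the differential equation.

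**Technical formulation.** An algorithm with parameter $a\in\mathcal A\subseteq\mathbb R^d$ has utility $u_a(x)\in[0,H]$ on an instance $x$. We bound the pseudo-dimension of $\mathcal U=\{u_a\}$ by studying the dual functions $u_x^*(a)=u_a(x)$. The first coordinate of $a$ is written $\nu$. It ranges over an open interval $I$, which may be unbounded.

**Overview of the Gamma GJ framework.** The argument has three stages.

1. Since $\Gamma'=\psi\Gamma$, the Gamma function is Pfaffian relative to the digamma function $\psi$. Khovanskii's procedure therefore reduces a system to polynomials in $\nu$ and the functions $\psi^{(k)}(n\nu+b)$.
2. The argument principle converts real zeros of such a polynomial into sign changes along a vertical line.
3. On that line, the difference $h(z+\frac12)-h(z-\frac12)$ obeys a form of Rolle's theorem. It also lowers the leading monomial of a monic polynomial in polygamma functions, so repeated differences eliminate these functions. A determinant formula keeps the degrees of the coefficients under control.

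**Contributions.**

- We bound the zeros of any polynomial in polygamma functions, uniformly in the interval, the coefficients and the shifts (Theorem 1).
- We bound the solutions of multivariate systems that mix these functions with a Pfaffian chain (Theorem 5).
- We obtain polynomial pseudo-dimension bounds for the corresponding algorithms (Theorem 6 and Corollary 7), and a logarithmic bound, optimal in its dependence on the number of Gamma terms, for additive scores (Theorem 8).
- We give three applications and a tool for verifying dispersion in online learning (Sections 6 and 7).

Two limits should be stated at the outset. Only one parameter may enter the instance-dependent arguments of $\Gamma$, although any number may enter the rest of the computation. Also, we enlarge the class of algorithms that can be analyzed, but do not improve the known bounds for purely Pfaffian ones.

## 2 Related work

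**Statistical guarantees for data-driven algorithm design.** Balcan et al. (2021) bound the pseudo-dimension through the piecewise structure of the dual functions. Bartlett, Indyk and Wagner (2022) refine the framework of Goldberg and Jerrum (1995). Balcan, Nguyen and Sharma (2024) treat Pfaffian computations, building on Karpinski and Macintyre (1997). More recent work covers implicitly defined semialgebraic losses (Le, Nguyen and Nguyen, 2026; Nguyen and Nguyen, 2026) and applies the Pfaffian framework to linear programming solvers (Prasad and Sharma, 2026). The explicit bounds in these papers do not cover $\Gamma$.

**Qualitative finiteness.** The Gamma function on $(0,\infty)$ is definable in an o-minimal structure (van den Dries and Speissegger, 2000), to which the Pfaffian functions can be added (Speissegger, 1999). Each fixed computation of the kind studied here therefore has finite pseudo-dimension. Kratsios et al. (2026) use this style of argument for neural networks. It gives no rate in terms of the size of the computation.

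**Zero estimates for special functions.** Coman and Poletsky (2007) bound the zeros of $P(z,f(z))$ in discs for classes of entire functions. Besson (2014) proves a zero estimate for $\Gamma$, and Boxall and Jones (2015) study its algebraic values. These results concern one fixed function. Learning requires many functions at once, with shifts that may be arbitrarily large or arbitrarily close together. We know of no earlier explicit bound in that setting.

**Sources of the method.** Counting zeros through the imaginary part on a boundary is due to Petrov (1988), and Roitman and Yakovenko (1996) iterate it for monodromy operators. De Bruijn (1950) studies the effect of imaginary shifts on real zeros. Elimination by differences is familiar from symbolic summation (Karr, 1981). The first half of the proof of Theorem 5 is Khovanskii's (1991) argument; Lotz and Natarajan (2026) give a recent exposition. The new ingredient is Theorem 1.

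## 3 Preliminaries

**Statistical learning.** The pseudo-dimension $\operatorname{Pdim}(\mathcal U)$ is the largest $m$ for which some instances $x_i$ and thresholds $r_i$ give all $2^m$ vectors $(\mathbb 1[u_a(x_i)\ge r_i])_{i\le m}$. A sample of size $O(H^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal U)+\log(1/\delta)))$ suffices for empirical maximization to be $\epsilon$-optimal with probability $1-\delta$, under any distribution.

**Tools from geometry.** A solution of a square system is *nondegenerate* if the Jacobian there is invertible. We use three standard facts.

**Fact A** (Warren, 1968; Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Chapter 7). Let $f_1,\dots,f_K$ be smooth on a manifold diffeomorphic to $\mathbb R^d$. Suppose every regular level set of every subfamily of at most $d$ functions has at most $B\ge1$ components. Then $(\mathbb 1[f_i\ge0])_{i\le K}$ takes at most $B(2K+1)^d$ values.

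**Fact B** (Basu, Pollack and Roy, 2006, Theorem 14.16). Consider a formula with $k\ge1$ existentially quantified real variables, $\ell\ge1$ free variables, and at most $D$ polynomials of degree at most $D$, where $D\ge2$. It is equivalent to a quantifier-free formula in $D^{O(k\ell)}$ polynomials of degree $D^{O(k)}$.

**Fact C** (Milnor, 1964). A subset of $\mathbb R^k$ defined by polynomial equations of degree at most $D$ has at most $(2D)^k$ components.

**Polygamma functions.** Let $\psi=\Gamma'/\Gamma$. Each derivative $\psi^{(k)}$ is meromorphic and real on the real axis, with poles exactly at $0,-1,-2,\dots$. It grows at most polynomially at infinity in each vertical strip, and
$$\psi^{(k)}(z+1)-\psi^{(k)}(z)=(-1)^k k!\,z^{-k-1}.\tag{1}$$

## 4 Gamma GJ framework for data-driven algorithm design

### 4.1 Gamma–Pfaffian functions

**Definition 1 (Polygamma sum).** A *polygamma sum* on $I$ of weight at most $w$ is a finite sum
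$$s(\nu)=\sum_i c_i\,\psi^{(k_i)}(n_i\nu+b_i),\qquad \sum_i|n_i|(k_i+1)\le w.$$
Here $c_i,b_i\in\mathbb R$, the $n_i$ are nonzero integers, and $n_i\nu+b_i>0$ on $I$.

The $k$-th derivative of $s$ has weight at most $(k+1)w$. Rational slopes with a common denominator reduce to integer slopes by rescaling $\nu$.

**Definition 2 (Gamma–Pfaffian function).** Let $s=(s_1,\dots,s_g)$ be polygamma sums on $I$, each of weight at most $w$. Smooth functions $\eta_1,\dots,\eta_q$ on $I\times\mathbb R^{d-1}$ form a *chain over $s$* if
$$\frac{\partial\eta_j}{\partial a_i}=P_{ij}\bigl(a,s(\nu),\eta_1,\dots,\eta_j\bigr)$$
for real polynomials $P_{ij}$ of degree at most $M$. A real polynomial of degree at most $\Delta$ in $(a,s,\eta)$ is a *Gamma–Pfaffian function of format* $(g,w,q,M,\Delta)$.

The entries of a format are upper bounds, and we take them all to be at least $1$.

**Example 1.** The function $\Gamma(\nu)$ is a chain of length one over $\psi(\nu)$. So is $\log\Gamma(\nu)$.

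**Example 2.** A product $\eta=\prod_i\Gamma(n_i\nu+b_i)^{c_i}$ satisfies $\eta'=s\eta$ for a single polygamma sum $s$ of weight $\sum_i|n_i|$. The whole product costs one element of the chain.

### 4.2 Zeros of polynomials in polygamma sums

**Theorem 1.** Let $s_1,\dots,s_G$ be polygamma sums on $I$ of weight at most $w$, and let $P$ be a real polynomial of degree at most $D$, where $G,w,D\ge1$. If $f(\nu)=P(\nu,s_1(\nu),\dots,s_G(\nu))$ is not identically zero, then it has at most
$$61\,wGD\binom{D+4G}{D}^{3}$$
zeros in $I$, counted with multiplicity.

The proof uses three lemmas.

**Lemma 2 (Zeros in a strip).** Let $h$ be meromorphic near a closed vertical strip, with polynomial growth at infinity and $p$ poles in the strip, counted with multiplicity. Suppose that on each boundary line $h$ has no zero and $\operatorname{Im}h$ changes sign at most $\sigma$ times. Then $h$ has at most $\sigma+p+1$ zeros in the strip.

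*Proof.* Let the strip be $\alpha\le\operatorname{Re}z\le\beta$. Apply the argument principle to its part between heights $-y'$ and $y$, indented by small semicircles that exclude the boundary poles. Let $p_0$ be the number of these poles, with multiplicity.

The vertical sides consist of at most $p_0+2$ segments. A segment on which $\operatorname{Im}h$ changes sign $\sigma'$ times can be cut into $\sigma'+1$ pieces, each mapped into a closed half-plane minus the origin. The argument changes by at most $\pi$ on each piece. So the segments contribute at most $\pi(2\sigma+p_0+2)$, and the semicircles contribute at most $\pi p_0+o(1)$.

By the Cauchy–Riemann equations, the top edge contributes $\Phi'(y)$, where
$$\Phi(y)=\int_\alpha^\beta\log|h(x+iy)|\,dx.$$
For large $y$, the function $\Phi$ is continuous, and it is continuously differentiable outside the discrete set of heights of zeros. Since $\Phi(y)\le O(\log y)$, we have $\liminf_{y\to\infty}\Phi'(y)\le0$. The bottom edge is treated in the same way.

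Along suitable heights $y,y'\to\infty$, the number of enclosed zeros is therefore at most $(p-p_0)+(\sigma+p_0+1)+o(1)$. ∎

Call a meromorphic function on $\mathbb C$ *admissible* if it is real on the imaginary axis and, in every vertical strip, has finitely many poles and polynomial growth. Let $V(h)$ be the number of sign changes of $\tau\mapsto h(i\tau)$, including those at poles. Set $V(0)=0$, and define
$$\nabla h(z)=\frac{h(z+\frac12)-h(z-\frac12)}{2i}.$$

**Lemma 3 (Rolle lemma for differences).** If $h$ is admissible and has at most $p$ poles in $|\operatorname{Re}z|\le\frac12$, counted with multiplicity, then
$$V(h)\le V(\nabla h)+2p+1.$$

*Proof.* Reflection gives $h(-\bar z)=\overline{h(z)}$. Hence $\operatorname{Im}h(\pm\frac12+i\tau)=\pm\nabla h(i\tau)$.

Suppose $\nabla h\not\equiv0$. Then $h$ takes only countably many real values on the two boundary lines. Choose a real $\varepsilon$ outside this set. By Lemma 2, $h-\varepsilon$ has at most $V(\nabla h)+p+1$ zeros in the strip. For small $\varepsilon$, any given finite sequence of alternating signs of $h$ on the axis is also one for $h-\varepsilon$. Each alternation requires a zero or a pole, which proves the claim.

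If $\nabla h\equiv0$, then $h(z)=R(e^{2\pi iz})$ with $R$ meromorphic on $\mathbb C\setminus\{0\}$. The growth condition makes the singularities at $0$ and $\infty$ removable. Thus $R$ is rational of degree at most $p$, and $V(h)\le2p$. ∎

**Lemma 4 (Elimination).** Let $v_1,\dots,v_k$ be polygamma sums of weight at most $w$, in which all slopes $n_i$ and shifts $b_i$ are positive. Let $h$ be a real polynomial of degree at most $D$ in
$$iz,\qquad v_l(z)+v_l(-z),\qquad \frac{v_l(z)-v_l(-z)}{i}\qquad(1\le l\le k).$$
Then $V(h)\le30\,wkD\mu^3$, where $\mu=\binom{D+2k}{D}$.

*Proof.* **Technical overview.** We repeatedly divide by the leading coefficient and apply $\nabla$. This ends within $\mu$ steps. A step-by-step estimate would let the degrees of the coefficients double each time, so we instead express each intermediate polynomial directly through shifts of $h$. We work with formal polynomials, and need no algebraic independence of the $v_l$.

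**Proof details.** *Step 1: formal shifts.* By (1), $\rho_l(z)=v_l(z+1)-v_l(z)$ is a real rational function that vanishes at infinity. Its denominator $q_l$ has degree at most $w$.

For $j\ge0$, put $t_j=1+j/2$, and let $\mathcal R_j$ be a copy of the ring $\mathbb C(z)[A_1,B_1,\dots,A_k,B_k]$. We evaluate its elements by
$$A_l\mapsto v_l(t_j+z),\qquad B_l\mapsto v_l(t_j-z).$$
These functions have no poles in $|\operatorname{Re}z|\le\frac12$. Define ring maps $T_\pm:\mathcal R_j\to\mathcal R_{j+1}$ by $z\mapsto z\pm\frac12$ and
$$\begin{aligned}
T_+A_l&=A_l,& T_+B_l&=B_l-\rho_l(t_{j+1}-1-z),\\
T_-A_l&=A_l-\rho_l(t_{j+1}-1+z),& T_-B_l&=B_l.
\end{aligned}$$
After evaluation, they are the shifts by $\pm\frac12$. Substitution on the generators shows that $T_+T_-=T_-T_+$.

Let $*$ be the involution that swaps $A_l$ with $B_l$ and sends a coefficient $c(z)$ to $\overline{c(-\bar z)}$. Call an element *real* if it is fixed by $*$. Real elements evaluate to admissible functions. Since $(T_+F)^*=T_-(F^*)$, the operator $\nabla=(T_+-T_-)/2i$ preserves reality.

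Write all elements in the real generators $X_l=A_l+B_l$ and $Y_l=(A_l-B_l)/i$, and use a graded monomial order. An element is real exactly when all its coefficients are real on the imaginary axis. The maps $T_\pm$ translate the generators by rational functions. They therefore preserve leading monomials, and take monic elements to monic elements.

*Step 2: descent.* Substitute $A_l-\rho_l(z)$ for $v_l(z)$ and $B_l-\rho_l(-z)$ for $v_l(-z)$. This gives a real element $H\in\mathcal R_0$ of degree at most $D$ that evaluates to $h$. We may assume $H\ne0$. Define monic real elements $F_j\in\mathcal R_j$ and rational functions $\lambda_j$ by
$$H=\lambda_0F_0,\qquad \nabla F_j=\lambda_{j+1}F_{j+1},$$
stopping when $\nabla F_j=0$. The leading terms of $T_+F_j$ and $T_-F_j$ cancel. So the leading monomials $m_0>m_1>\cdots$ of the $F_j$ decrease strictly. There are $\mu$ monomials of degree at most $D$, and hence $j<\mu$ throughout.

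*Step 3: degrees of the coefficients.* Let $W_j$ be the $\mathbb C(z)$-span of the $j+1$ elements
$$H_{j,e}=T_+^{\,e}T_-^{\,j-e}H,\qquad 0\le e\le j.$$
We have $T_\pm W_j\subseteq W_{j+1}$. By induction, $W_j$ contains $T_+^{\,j-r}F_r$ for each $r\le j$. These elements have the distinct leading monomials $m_0,\dots,m_j$. It follows that the $H_{j,e}$ form a basis of $W_j$, and that taking the coefficients of $m_0,\dots,m_j$ is an isomorphism $W_j\to\mathbb C(z)^{j+1}$. It sends $F_j$ to $(0,\dots,0,1)$.

In $H_{j,e}$, the original expressions $v_l(z)$ and $v_l(-z)$ have become
$$A_l-\sum_{r=1}^{j+1-e}\rho_l(t_j-r+z)\qquad\text{and}\qquad B_l-\sum_{r=1}^{e+1}\rho_l(t_j-r-z).$$
All the denominators here divide
$$Q_j=\prod_{l=1}^k\prod_{r=1}^{j+1}q_l(t_j-r+z)\,q_l(t_j-r-z),$$
which has degree at most $2kw\mu$. So the coefficients of $Q_j^DH_{j,e}$ are polynomials of degree at most
$$D(1+2kw\mu)\le E:=3Dkw\mu.$$

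Apply Cramer's rule to the coefficient matrix of these $j+1$ elements. It gives $F_j=N_j/c_j$, where $c_j$ and all coefficients of $N_j$ are minors of order $j+1$. These minors have degree at most $\mu E$. In particular, the evaluation of $F_j$ has at most $\mu E$ poles in $|\operatorname{Re}z|\le\frac12$.

A common denominator for the coefficients of $\nabla F_j$ is
$$c_j(z+\tfrac12)\,c_j(z-\tfrac12)\prod_l\bigl(q_l(t_{j+1}-1+z)\,q_l(t_{j+1}-1-z)\bigr)^D.$$
This denominator and the corresponding numerators have degree at most $2\mu E+E\le3\mu E$. Therefore $V(\lambda_{j+1})\le6\mu E$. Similarly, $V(\lambda_0)\le2E$.

*Step 4: summation.* Identify each element with its evaluation. Sign changes are subadditive under products, so Lemma 3 gives
$$V(F_j)\le V(F_{j+1})+6\mu E+2\mu E+1\le V(F_{j+1})+9\mu E.$$
At the last step, the term $V(F_{j+1})$ is absent. Thus $V(h)\le2E+9\mu^2E\le10\mu^2E$, as claimed. ∎

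*Proof of Theorem 1.* Fix finitely many zeros of $f$ in $I$. Choose $\alpha<\beta$ in $I$ that enclose them, such that $f$ has no zero on the vertical lines through $\alpha$ and $\beta$. Only countably many lines are excluded. The function $f$ is holomorphic with polynomial growth on the closed strip between these lines.

Let $\sigma\in\{\alpha,\beta\}$. Separating positive from negative slopes gives
$$s_l(\sigma+z)=v_{2l-1}(z)+v_{2l}(-z),$$
with $v_1,\dots,v_{2G}$ as in Lemma 4. For $z=i\tau$, the functions listed in that lemma are $-\tau$, $2\operatorname{Re}v_l(z)$ and $2\operatorname{Im}v_l(z)$. Hence $\operatorname{Re}f(\sigma+i\tau)$ is a real polynomial of degree at most $D$ in them. By Lemma 4, it has at most $60\,wGD\binom{D+4G}{D}^3$ sign changes. Now apply Lemma 2 to $if$, with $p=0$. ∎

### 4.3 Systems of Gamma–Pfaffian equations

**Theorem 5.** Consider $n$ Gamma–Pfaffian equations on $I\times\mathbb R^{n-1}$, with a common chain and format $(g,w,q,M,\Delta)$. The number of nondegenerate solutions is at most
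$$w\cdot\bigl(2^q\,n(\Delta+M)\bigr)^{C\,gq(n+q)},$$
where $C$ is an absolute constant.

For example, the number of simple positive zeros of $P(x,\Gamma(x+b_1),\dots,\Gamma(x+b_q))$ is polynomial in $\deg P$ for fixed $q$, uniformly in $b_1,\dots,b_q\ge0$.

*Proof.* **Technical overview.** We first remove the chain, at the cost of introducing derivatives of the polygamma sums. We then eliminate every variable other than $\nu$ and apply Theorem 1.

**Proof details.** Suppose there are at least $B$ nondegenerate solutions. Let $e(\nu)$ be a polynomial of degree at most two that is positive on $I$ and vanishes at its finite endpoints. Add a variable $t$ and the *anchor equation* $te(\nu)=1$.

We construct, for each $j\le q$, a square system in $n+1+2j$ variables with three properties:

- It has at least $B$ nondegenerate solutions.
- It contains the anchor equation, with some positive constant on the right.
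- Its equations are polynomial in the variables, in $\eta_1,\dots,\eta_{q-j}$, and in the $s_l^{(k)}$ with $k\le j$.

*Removing one function.* Let $\eta=\eta_{q-j}$, and write the current system as $F(x,\eta(x))=0$. Introduce variables $y,r$, and set
$$\Phi(x,y,r)=\bigl(F(x,y),\ \|x\|^2+y^2+r^2-R^2\bigr).$$
For large $R$, the $B$ solutions lift to nondegenerate solutions of $\Phi=0$, $y=\eta(x)$ with $r>0$. They persist when $0$ is replaced by a small vector $\varepsilon$. By Sard's theorem, we may take $\varepsilon$ to be a regular value of both $\Phi$ and its restriction to $\{y=\eta(x)\}$.

The set $\Phi^{-1}(\varepsilon)$ is a smooth curve. It is compact, because the sphere bounds all variables and the anchor equation keeps $\nu$ away from the endpoints of $I$. Orient it by the cofactor vector field of $d\Phi$.

Let $J$ be the determinant whose rows are those of $d\Phi$ and the form
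$$dy-\sum_iP_{i,q-j}(a,s,\eta_1,\dots,\eta_{q-j-1},y)\,da_i.$$
Where $y=\eta(x)$, the value of $J$ is the derivative of $y-\eta(x)$ along the curve. All zeros of $y-\eta(x)$ on the curve are simple. Hence $J$ alternates in sign at consecutive zeros around each component.

For a small regular value $\varepsilon'$ of $J$ on the curve, the system $\Phi=\varepsilon$, $J=\varepsilon'$ therefore has at least $B$ nondegenerate solutions. It has the three required properties for $j+1$.

*Degrees.* Differentiation raises a degree by at most $M$. Let $\Sigma_j$ be the sum of $\deg+M$ over the equations at stage $j$. Then $\deg J\le\Sigma_j+2+2M$, so $\Sigma_{j+1}\le2\Sigma_j+4+4M$. Consequently, there is a number $D=O(2^qn(\Delta+M))$ that bounds the degrees of the final equations and of their Jacobian determinant, and exceeds the number of equations.

*Eliminating the other variables.* Let $z(\nu)$ list the $G=g(q+2)$ functions $s_l^{(k)}$ with $k\le q+1$. Each has weight at most $(q+2)w$. The final equations and their Jacobian are polynomials in $\nu$, $z(\nu)$ and $n+2q$ other variables.

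Treat $\nu$ and $z$ as free variables. Apply Fact B to the statement that some values of the other variables make the equations vanish and the Jacobian nonzero. We obtain $D^{O(G(n+q))}$ polynomials $P_i(\nu,z)$ of degree $D^{O(n+q)}$. The signs of the $P_i(\nu,z(\nu))$ determine whether $\nu$ lies in the set $Y$ of first coordinates of nondegenerate solutions.

Nondegenerate solutions are isolated, so $Y$ is countable. Each point of $Y$ must then be a zero of some $P_i(\nu,z(\nu))$ that is not identically zero. Otherwise all the signs would be locally constant, and $Y$ would contain an interval. Theorem 1 now gives $|Y|\le wD^{O(G(n+q))}$.

By Fact C, at most $(2D)^{n+2q}$ isolated solutions lie above each point of $Y$. Multiplying the two bounds proves the theorem. ∎

## 5 Gamma–Pfaffian piecewise structure for data-driven statistical learning

### 5.1 A general guarantee

**Definition 3.** Let $\mathcal A\subseteq I\times\mathbb R^{d-1}$. The dual class has *Gamma–Pfaffian piecewise structure with $K$ tests* of a given format if the following holds. For every instance $x$ and threshold $r$, there are functions $f_1,\dots,f_K$ of that format such that the bits $\mathbb 1[f_i(a)\ge0]$ determine whether $u_x^*(a)\ge r$. Each test may have its own chain.

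**Theorem 6.** If the dual class has this structure with format $(g,w,q,M,\Delta)$, then
$$\operatorname{Pdim}(\mathcal U)=O\Bigl(d\log K+\log w+d^3gq^2\bigl(dq+\log(\Delta+M)\bigr)\Bigr).$$

*Proof.* Let $Z$ be a regular level set of at most $d$ tests, possibly from different instances. The anchor equation embeds $Z$ as a closed submanifold of $\mathbb R^{d+1}$. The squared distance from a generic point is a Morse function on this manifold, and it attains a minimum on every component. Each minimum gives a nondegenerate solution of the Lagrange system, which has at most $2d+2$ unknowns.

Concatenate the chains of the chosen tests, and add the first derivatives of their polygamma sums. The Lagrange system then has format $(2dg,2w,dq,M,\Delta+M+3)$. By Theorem 5, $Z$ has at most $B$ components, where
$$\log B=O\bigl(\log w+d^3gq^2(dq+\log(\Delta+M))\bigr).$$
If $m$ instances are shattered, Fact A gives $2^m\le B(2mK+1)^d$. Hence $m=O(\log B+d\log(2dK))$. ∎

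**Definition 4 (Gamma GJ algorithm).** A *Gamma GJ algorithm with slope bound $N$* takes $a$ as input and may use real constants. It has three kinds of steps:

- Apply an arithmetic operation, a logarithm, or a function from a fixed finite list of Pfaffian functions on $\mathbb R$, such as $\exp$.
- Evaluate $\Gamma(n\nu+b)$ or $\psi(n\nu+b)$, where $n$ is an integer with $|n|\le N$, $b$ is a real constant, and $n\nu+b>0$ on $I$.
- Branch on whether a computed value is nonnegative.

**Corollary 7.** Suppose that for each $x$ and $r$, some Gamma GJ algorithm with slope bound $N$ decides $u_x^*(a)\ge r$ in at most $t$ steps. Then
$$\operatorname{Pdim}(\mathcal U)=O(d^4t^4+\log N).$$

*Proof.* Fix a shattered set and finitely many parameters that witness the shattering. Replace each quotient $v/y$ by $vy/(y^2+\varepsilon)$, each $\log y$ by $\frac12\log(y^2+\varepsilon)$, and each test $v\ge0$ by $v+\varepsilon'\ge0$. Choose $\varepsilon'>0$ small, and then $\varepsilon>0$ small enough. None of the finitely many runs changes its path.

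All values are now smooth on $I\times\mathbb R^{d-1}$, and there are at most $2^t$ tests per instance. Along a path, each step adds $O(1)$ chain elements and at most one polygamma sum, of weight at most $N$. Each step multiplies the largest degree of a value or chain equation by $O(1)$. So Theorem 6 applies with $g,q=O(t)$ and $M,\Delta=2^{O(t)}$. ∎

**Remark.** Slopes given to $b$ bits in a common fixed-point format contribute only $O(b)$. A special function whose argument does not depend on the instance may involve all the parameters, since its value can be treated as one more parameter.

### 5.2 Special case: additive scores

Many algorithms only compare sums of log marginal likelihoods. For these the bound is logarithmic.

**Theorem 8.** Let $d=1$. Suppose the dual class has $K$ tests, and the derivative of each is a constant plus a polygamma sum of weight at most $w$. Then $\operatorname{Pdim}(\mathcal U)=O(\log(2Kw))$. Some such class with $K=1$ has pseudo-dimension at least $\lfloor\log_2w\rfloor$.

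*Proof.* Apply Theorem 1 with $G=D=1$, followed by Rolle's theorem. Each nonconstant test has $O(w)$ zeros. So $m$ instances give $O(mKw)$ sign patterns, which proves the upper bound.

For the lower bound, let the instances be the vectors $c\in\mathbb R^w$, and for $\nu>0$ set
$$u_\nu(c)=\mathbb 1\Bigl[\sum_{j=1}^wc_j\log\Gamma(\nu+j/w)\ge0\Bigr].$$
The $w$ functions in the sum are linearly independent, because their derivatives have disjoint sets of poles. Their evaluation matrix is therefore invertible at some $w$ points. Every labeling of these points is realized by an instance. Number the points in binary, and choose one instance for each of the lowest $\lfloor\log_2w\rfloor$ bits. These instances are shattered. ∎

## 6 Applications of the Gamma–Pfaffian piecewise structure

In each application, the data consist of nonnegative real counts, as produced by term weighting, importance weights or soft assignments. With real counts, ratios of Gamma functions do not reduce to polynomials. Ties are broken by a fixed rule, and the utility is any bounded function of the instance and the discrete output.

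### 6.1 Data-driven Bayesian hierarchical clustering

**Problem setting.** An instance has vectors $x_1,\dots,x_n\in\mathbb R_{\ge0}^L$ and positive integer base frequencies $\pi_1,\dots,\pi_L$ with sum $\pi\le N$. For a cluster $A$, put $x_A=\sum_{i\in A}x_i$ and
$$m_A(\nu)=\frac{\Gamma(\pi\nu)}{\Gamma(\pi\nu+\|x_A\|_1)}\prod_{l=1}^L\frac{\Gamma(\pi_l\nu+x_{A,l})}{\Gamma(\pi_l\nu)}.$$
The algorithm of Heller and Ghahramani (2005) has the prior strength $\nu>0$ and a concentration $\alpha>0$ as parameters. A leaf $i$ has value $Z_i=\alpha m_{\{i\}}$. A tree $T$ with leaf set $A$ and subtrees $T_1,T_2$ has
$$Z_T=\alpha(|A|-1)!\,m_A+Z_{T_1}Z_{T_2},\qquad r_T=\frac{\alpha(|A|-1)!\,m_A}{Z_T}.$$
The algorithm repeatedly makes the merge with the largest $r_T$. It then cuts the hierarchy where $r_T<\frac12$.

**Theorem 9.** The utility class for tuning $(\nu,\alpha)$ has pseudo-dimension $O(n^4+\log N)$.

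*Proof.* The output is determined by the comparisons $r_T\ge r_{T'}$ and $r_T\ge\frac12$, of which there are $n^{O(n)}$. After the positive denominators are cleared, each is a polynomial inequality of degree $O(n)$ in $\alpha$ and at most $4n$ functions $m_A$. By Example 2, each $m_A$ is one chain element over a sum of weight at most $4N$. Apply Theorem 6 with $d=2$, $g=q=4n$ and $M=2$. ∎

### 6.2 Data-driven graph-based semi-supervised learning

**Problem setting.** An instance has $n$ nodes, at least one of which carries a binary label. Node $i$ has $L$ views $x_i^l\in\mathbb R_{\ge0}^V$. Write $\mathrm B(y)=\prod_v\Gamma(y_v)/\Gamma(\sum_vy_v)$. In view $l$, use the Bhattacharyya distance between Dirichlet posteriors,
$$\delta_l(i,j)=\tfrac12\log\mathrm B(\nu\mathbf 1+x_i^l)+\tfrac12\log\mathrm B(\nu\mathbf 1+x_j^l)-\log\mathrm B\bigl(\nu\mathbf 1+\tfrac12(x_i^l+x_j^l)\bigr).$$
The edge weights are $W_{ij}=\exp(-\sum_l\beta_l\delta_l(i,j))$, and labels are predicted by rounding the harmonic extension. Balcan, Nguyen and Sharma (2024) learn such a combination of fixed distances. Here the distances also depend on the learned parameter $\nu$.

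**Theorem 10.** The utility class for tuning $(\nu,\beta)$ has pseudo-dimension $O(n^8L^8+\log V)$.

*Proof.* Each $\partial_\nu\delta_l(i,j)$ is a polygamma sum of weight at most $6V$. The distances, followed by the edge weights, form a chain with $g,q=O(n^2L)$ and $M=3$. The block of the Laplacian on the unlabeled nodes has positive determinant. By Cramer's rule, each prediction is therefore the sign of a polynomial of degree at most $n$ in the edge weights. Apply Theorem 6 with $d=L+1$ and $K=n$. ∎

### 6.3 Data-driven Bayesian network structure search

**Problem setting.** An instance is a weighted data set over $n\ge2$ binary variables. Greedy search adds, deletes or reverses one edge at a time, keeping all in-degrees at most $\kappa\ge1$. It uses the BDeu score (Heckerman, Geiger and Chickering, 1995), whose parameter is the equivalent sample size $\lambda$. A node with $k$ parents contributes
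$$\sum_{j\in\{0,1\}^k}\left[\log\frac{\Gamma(2^{-k}\lambda)}{\Gamma(2^{-k}\lambda+N_{j0}+N_{j1})}+\sum_{v\in\{0,1\}}\log\frac{\Gamma(2^{-k-1}\lambda+N_{jv})}{\Gamma(2^{-k-1}\lambda)}\right],$$
where the $N_{jv}$ are weighted counts.

**Theorem 11.** The utility class for tuning $\lambda>0$ has pseudo-dimension $O(\kappa\log n)$, whatever the size of the data set and the number of search steps.

*Proof.* Put $\lambda=2^{\kappa+1}\nu$. The derivative of each node's score is then a polygamma sum of weight at most $2^{\kappa+3}$. A comparison between two moves involves at most eight node scores. There are $n^{O(\kappa)}$ such comparisons, including those with the empty move. Apply Theorem 8. ∎

## 7 Online learning

No-regret guarantees for piecewise Lipschitz losses rely on *dispersion*: few losses should be discontinuous in any short interval. Let $D(T,J)$ be the number of losses among $\ell_1,\dots,\ell_T$ that fail to be $L$-Lipschitz on an interval $J$. Suppose the losses are independent, piecewise $L$-Lipschitz, and have at most $K'$ discontinuities each. Balcan, Dick and Pegden (2020) prove that, over intervals of a fixed length,
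$$\mathbb E\sup_JD(T,J)\le\sup_J\mathbb E\,D(T,J)+O\bigl(\sqrt{T\log(TK')}\bigr).\tag{2}$$
Our results supply the bound on $K'$ that is needed to use (2).

**Corollary 12.** Let $d=1$. Suppose the discontinuities of each loss lie among the zeros of $K$ nonzero Gamma–Pfaffian functions of format $(g,w,q,M,\Delta)$. Then (2) holds with
$$\log K'=O\bigl(\log(Kw)+gq^2(q+\log(\Delta+M))\bigr).$$

*Proof.* Each such function $f$ is analytic, so its zeros are isolated. If it has $Z$ distinct zeros, then for small generic $\varepsilon>0$ the functions $f\pm\varepsilon$ together have at least $2Z$ simple zeros. Apply Theorem 5 with $n=1$. ∎

## 8 Conclusion and future directions

A difference equation can take the place of a differential equation in Khovanskii's theory. For the Gamma function, this gives explicit solution counts, and with them polynomial sample complexity for algorithms outside the Pfaffian class.

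Three questions remain open. The first is whether the quartic exponent in Corollary 7 can be lowered to the quadratic one known for Pfaffian computations. The second is whether several parameters, or arbitrary real slopes, can be allowed in instance-dependent Gamma arguments; our proof uses one common step in one variable. The third concerns special functions with second-order recurrences, notably the Bessel functions through which the smoothness of a Matérn kernel enters. Their recurrences are not triangular, so the descent in Lemma 4 does not apply.
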